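**A SHORT PROOF OF LOCAL CONVERGENCE FOR TAPIA'S NEWTON METHOD WITH EQUALITY CONSTRAINTS**

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This note gives a short, self-contained proof of the convergence theorem announced by Tapia [10, Proposition 3.3], with a necessary correction to its smoothness hypothesis.

Let $X_1, X_2$ be real normed linear spaces, not necessarily complete, and let $M\subset X_2$ be a subspace of dimension $m$. Given $Q:X_1\to X_2$ and $\delta=(\delta_1,\dots,\delta_m):X_1\to R^m$, the problem is to solve

$$Q(x)\in M,\qquad \delta(x)=0. \tag{1.1}$$

Tapia assumes that $Q'(x)$ agrees modulo $M$ with an invertible operator $T_x$. Whenever a certain $m\times m$ matrix $A_x$ is nonsingular, he constructs a *normalization* $P_x$, that is, an operator whose zeros are exactly the solutions of (1.1). His method passes from $x_n$ to $x_{n+1}$ by one Newton step for $P_{x_n}$. His theorem concerns a solution $z$ with $A_z$ nonsingular, and assumes that $T$ and $\delta$ are $C^1$. It asserts that for all $x_0$ near $z$ the iterates exist, converge to $z$, and satisfy

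$$\|x_{n+1}-z\|\le K\|x_n-z\|^2,\qquad n=0,1,2,\dots, \tag{1.2}$$

with $K$ independent of $x_0$.

Read literally, the last assertion is false (Example 4.1), and $\delta'\in C^1$ may have been intended. Under the literal hypotheses we prove that the iterates exist and converge superlinearly, and that (1.2) holds *if and only if*

$$\delta(x)-\delta'(x)(x-z)=O(\|x-z\|^2)\qquad\text{as } x\to z. \tag{1.3}$$

This condition is automatic when $\delta$ is affine, or when $\delta'$ is Lipschitz or $C^1$. The theorem is therefore proved in every case in which its conclusion is true.

The proof rests on one observation. Although the normalization changes at each step, the iterates near $z$ are exactly the ordinary Newton iterates of the single operator $P_z$. We show this in §2 by a few lines of linear algebra, which also show that each step exists. What remains is the textbook error estimate for Newton's method (compare [8, §10.2]), written out in §3. We need no bound on $T_x^{-1}$ or $A_x^{-1}$ for $x\ne z$, no perturbation lemma for inverses, and no fixed point theorem.

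The announcement [10] contains no proofs. They are deferred to [11], which we have not been able to consult. In Banach spaces another route is to recognize the iteration as Josephy's method [6] for $0\in(Q(x),\delta(x))+M\times\{0\}$, verify Robinson's strong regularity [9], and use the perturbation and convergence theory of generalized equations, as presented by Ferreira and Silva [3]. Our argument replaces all of these steps. Like Cibulka, Dontchev and Kruger [1], we estimate the error using only a lower bound for the linearized problem. Such a bound does not in general produce a Newton step, but here it does, because $A_x$ is a square matrix.

The observation in §2 is in the spirit of affine invariance (Deuflhard and Heindl [2]) and of Tapia's representation invariance [10, Proposition 2.3]. Goodman [4] treats a related method, in which a basis changes at each step, by extending Kantorovich's theorem. A necessary and sufficient condition for quadratic convergence, analogous to (1.3), was given by Manton [7] for unconstrained optimization.

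**2. A single normalization for problem (1.1).** We work in the setting of [10, (2.1)]. The maps $Q$ and $\delta$ are Fréchet differentiable on an open set $U\subset X_1$, and for each $x\in U$

$$Q'(x)=T_x+S_x,\qquad S_x(X_1)\subset M,\qquad \Gamma_x=T_x^{-1}\ \text{exists}. \tag{2.1}$$

As usual, $T_x$ and $\Gamma_x$ are understood to be bounded linear operators (see Example 4.2). No regularity is required of $x\mapsto S_x$.

Fix a basis $\Phi_1,\dots,\Phi_m$ of $M$, define $\Phi:R^m\to X_2$ by $\Phi a=\sum a_j\Phi_j$, and put

$$A_x=\delta'(x)\Gamma_x\Phi .$$

When $A_x$ is nonsingular, set $E_x=\Phi A_x^{-1}$ and $R_x=I-E_x\delta'(x)\Gamma_x$. In vector form, Tapia's operator [10, (2.2)–(2.3)] is

$$P_x(y)=Q(y)-E_x\big(\delta'(x)\Gamma_xQ(y)-\delta(y)\big)=R_xQ(y)+E_x\delta(y). \tag{2.2}$$

The first proposition reproves [10, Proposition 2.1] and records the identities we need.

PROPOSITION 2.1. *Let $x\in U$ with $A_x$ nonsingular. Then $R_x(M)=\{0\}$, and*

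$$P_x(y)-Q(y)\in M,\qquad \delta'(x)\Gamma_xP_x(y)=\delta(y)\qquad (y\in X_1), \tag{2.3}$$

$$P_x'(y)=R_xT_y+E_x\delta'(y)\qquad (y\in U). \tag{2.4}$$

*Moreover, $P_x'(x)=T_x$ and $P_x$ is a normalization of (1.1).*

PROOF. By the definitions, $R_x\Phi=\Phi-E_xA_x=0$, the range of $E_x$ is $M$, and $\delta'(x)\Gamma_xE_x=I$. The first form of (2.2) now gives (2.3). Differentiating the second form gives (2.4), since $R_xS_y=0$. Because $R_xT_x=T_x-E_x\delta'(x)$, we get $P_x'(x)=T_x$. A zero of $P_x$ solves (1.1) by (2.3). Conversely, $R_xQ(y)$ and $E_x\delta(y)$ both vanish at a solution $y$. ∎

The next proposition is the key step.

PROPOSITION 2.2. *Let $z\in U$ with $A_z$ nonsingular, and put $F=P_z$. If $x\in U$ and $F'(x)$ is one-to-one, then $A_x$ is nonsingular and*

$$F'(x)\,\Gamma_xP_x(y)=F(y)\qquad (y\in X_1). \tag{2.5}$$

PROOF. By (2.4),

$$F'(x)\Gamma_x=R_z+E_z\delta'(x)\Gamma_x. \tag{2.6}$$

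Composing with $\Phi$ gives $F'(x)\Gamma_x\Phi=E_zA_x$. The left side is one-to-one, so the square matrix $A_x$ is nonsingular and $P_x$ is defined. Now apply (2.6) to $P_x(y)$. By (2.3) and $R_z(M)=\{0\}$, the right side becomes $R_zQ(y)+E_z\delta(y)=F(y)$. ∎

**3. Local convergence of the Newton sequence.**

DEFINITION 3.1 (Tapia). For $x\in U$ with $A_x$ nonsingular, let

$$x^+=x-P_x'(x)^{-1}P_x(x)=x-\Gamma_xP_x(x).$$

The *Newton sequence* starting at $x_0$ is given by $x_{n+1}=x_n^+$.

PROPOSITION 3.2. *Assume (2.1). Let $z\in U$ solve (1.1), with $A_z$ nonsingular, and let $x\mapsto T_x$ and $x\mapsto\delta'(x)$ be continuous at $z$ in operator norm.*

(i) *For every $x_0$ in some ball about $z$, the Newton sequence is defined and converges to $z$. The convergence is superlinear: $\|x^+-z\|=o(\|x-z\|)$ as $x\to z$.*

(ii) *Suppose also that $\|T_x-T_z\|=O(\|x-z\|)$, as is the case when $T$ is $C^1$. Then (1.2) holds, with one constant $K$ for all $x_0$ in some neighborhood of $z$, if and only if (1.3) holds.*

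(iii) *Condition (1.3) holds if $\|\delta'(x)-\delta'(z)\|=O(\|x-z\|)$, and in particular if $\delta'$ is Lipschitz or $C^1$ near $z$.*

PROOF. For a map $G$ differentiable on a ball about $z$, and $x$ in that ball, write

$$r_G(x)=G(z)-G(x)-G'(x)(z-x).$$

The mean value inequality holds in every normed space, by the scalar mean value theorem and the Hahn–Banach theorem. Applied to $y\mapsto G(y)-G'(x)y$ on the segment $[x,z]$, it gives

$$\|r_G(x)\|\le 2\|x-z\|\sup_{y\in[x,z]}\|G'(y)-G'(z)\|. \tag{3.1}$$

The left side of (1.3) is $-r_\delta(x)$, so (iii) follows.

Put $F=P_z$. By Proposition 2.1, $F(z)=0$, $F'(z)=T_z$, and $F'$ is continuous at $z$. Let $c=1/(2\|\Gamma_z\|)$ and $C=\|T_z\|+c$. Choose a ball $B\subset U$ about $z$ on which $\|F'(x)-T_z\|\le c$. Since $\|T_zh\|\ge2c\|h\|$, we have

$$c\|h\|\le\|F'(x)h\|\le C\|h\|\qquad(x\in B,\ h\in X_1).$$

Proposition 2.2 therefore applies at every $x\in B$. It shows that $x^+$ is defined and that $F'(x)(x^+-x)=-F(x)$. Equivalently, $F'(x)(x^+-z)=r_F(x)$, and so

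$$c\|x^+-z\|\le\|r_F(x)\|\le C\|x^+-z\|\qquad(x\in B). \tag{3.2}$$

By (3.1), $r_F(x)=o(\|x-z\|)$, and hence $\|x^+-z\|=o(\|x-z\|)$. Shrink $B$ until $\|x^+-z\|\le\frac12\|x-z\|$ on it. Then $x\mapsto x^+$ maps $B$, and every smaller ball about $z$, into itself, and its iterates converge to $z$. This proves (i).

Since these balls are invariant, the uniform estimate in (ii) is equivalent to $\|x^+-z\|=O(\|x-z\|^2)$. By (3.2) this is equivalent to $r_F(x)=O(\|x-z\|^2)$. From (2.2),

$$r_F=r_{R_zQ}+E_zr_\delta .$$

The first term is $O(\|x-z\|^2)$ by (3.1), because $(R_zQ)'(y)=R_zT_y$. The bounded operator $E_z$ has the bounded left inverse $\delta'(z)\Gamma_z$. Thus $r_F(x)=O(\|x-z\|^2)$ exactly when $r_\delta(x)=O(\|x-z\|^2)$, which is (1.3). This proves (ii). ∎

**4. Applications and examples.** The initial value, two-point boundary value and Euler–Poisson problems of [10, §§5–6] have affine constraints. For such constraints the left side of (1.3) is zero, so Tapia's theorem holds as stated. Also, (2.3) gives $\delta(x)+\delta'(x)(x^+-x)=0$. Each affine constraint is therefore satisfied from $x_1$ onward, which is [10, Proposition 3.2].

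We close with two examples concerning the hypotheses. Neither is used in the proof. The first adapts the familiar loss of order in Newton's method when the derivative is only Hölder continuous (compare Keller [5]).

EXAMPLE 4.1. *Constraints of class $C^1$ do not ensure (1.2).* Take $X_1=X_2=M=R$, $\Phi_1=1$, $Q(x)=x$, $T_x=I$, and $\delta(x)=x+|x|^{3/2}$. Then $T$ and $\delta$ are $C^1$, the point $z=0$ is a solution, and $A_0=1$. For $x>0$ we have $P_x(y)=\delta(y)/\delta'(x)$, so

$$x^+=\frac{x^{3/2}}{2+3x^{1/2}}.$$

For every $x_0>0$ the iterates decrease to $0$, but $x_{n+1}/x_n^2\to\infty$.

EXAMPLE 4.2. *The inverse in (2.1) must be understood as a bounded inverse.* In Banach spaces this is automatic. Let instead $X_1=X_2$ be the space of finitely supported sequences $x=(\xi_k)$, with the maximum norm and unit vectors $e_k$. Take

$$Q(x)=(\xi_k/k+\xi_k^3)_{k\ge1},\qquad T_x=Q'(x),\qquad M=\operatorname{span}\{e_1\},\qquad \delta(x)=\xi_1 .$$

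Every $T_x$ is a bounded bijection, $T$ is $C^1$, $\delta$ is linear, and $z=0$ is a solution with $A_0$ nonsingular. However, $\Gamma_0$ is unbounded. For $x=k^{-1/2}e_k$ with $k\ge2$, one finds $P_x(x)=Q(x)=2k^{-3/2}e_k$ and $T_xe_k=(4/k)e_k$. Hence $x^+=x/2$ at points arbitrarily near $0$, and (1.2) fails.

*AMS subject classifications.* 65J15, 49M15, 47J25.

*Key words and phrases.* Newton's method, equality constraints, normalization, quadratic convergence.
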